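# The Iteration Count of Preconditioned Hybrid Variational Data Assimilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid variational data assimilation blends a static background error covariance with an ensemble covariance. The cost of the resulting minimisation is usually judged from the condition number of the Hessian. We determine the number of conjugate gradient iterations itself, asymptotically and with the exact constant, for a class of problems with power-law spectra. We assume the control variable transformation, exact arithmetic and an unlocalised Gaussian ensemble.

For the standard test problem on the circle, with $p\to\infty$ observations distributed according to a smooth positive density, the worst-case count at a fixed tolerance is an explicit multiple of $p^{1/6}$. This holds for ensemble sizes up to $p^{1/6-\delta}$, and for polynomially bounded sizes above $p^{1/4+\delta}$. A companion formula gives the actual halting time for Gaussian innovations.

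In this limit the condition number can predict the wrong trend. For growing ensembles in these ranges, the uniform observation density gives the best conditioning and the slowest convergence. A shorter static correlation length improves the conditioning of a uniform network but slows convergence. In exactly homogeneous problems, an ensemble of fixed size multiplies the count by an explicit factor.

## 1 Introduction

Variational data assimilation estimates the state of a dynamical system by fitting a prior, called the background, to observations. Each linearised fit is solved by the conjugate gradient (CG) method. In four-dimensional variational assimilation (4D-Var), every iteration needs a run of the tangent linear model and of its adjoint, so the iteration count largely determines the cost. Hybrid schemes [2] use the background error covariance
$$B=(1-\beta)B_0+\beta P_f ,$$
where $B_0$ is static and $P_f$ is the sample covariance of $m$ ensemble members.

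The count has mainly been studied through the condition number $\kappa$ of the Hessian. Haben et al. [3], Tabeart et al. [4] and Goux et al. [5] bounded $\kappa$ for static covariances. Shataer, Lawless and Nichols [1] extended this approach to hybrid schemes, with the aim of predicting how convergence responds to $\beta$ and the other parameters. They report that their bounds do not explain the effect of the number or placement of the observations. Experiments in [4] also show that $\kappa$ can misrepresent convergence when eigenvalues cluster.

Finer results are available for CG in general. If the eigenvalues are $1+\rho j^{-\alpha}$, the outlier bounds of Axelsson and Lindskog [6] give $O(\rho^{1/(\alpha+2)})$ iterations at a fixed tolerance. The exponent $\alpha+2$ also governs the tight rates for unshifted power-law spectra; see Velikanov and Yarotsky [7] and the references there. Beckermann and Kuijlaars [8] obtained the exponential rate of CG from a limiting eigenvalue distribution, and Beckermann and Helart [9] proved a non-asymptotic upper bound of this type. Deift and Trogdon [10] showed that halting times are almost deterministic for well-conditioned Wishart matrices. To our knowledge, the leading constant at a fixed tolerance has not been found for the spectra $1+\rho j^{-\alpha}$, and no matching upper and lower iteration counts are known for hybrid assimilation.

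In this paper we obtain such counts. Consider the test problem of [1], with second-order auto-regressive (SOAR) covariances on the circle and $p$ observations of smooth positive density $q$. Fix $\beta\in(0,1)$ and a tolerance $\varepsilon$. In exact arithmetic, the worst-case count for the preconditioned system satisfies, in probability as $p\to\infty$,
$$
N_\varepsilon\sim c_4\,\Big(\operatorname{arccosh}\frac1\varepsilon\Big)^{1/3}
\Big(\frac1\pi\int_0^{2\pi}q^{1/4}d\theta\Big)^{2/3}
\left[\frac{4p}{\sigma_R^2}\left(\frac{(1-\beta)\sigma_{B_0}^2}{L_0^3}+\chi\,\frac{\beta\sigma_{P_f}^2}{L_{ens}^3}\right)\right]^{1/6}. \tag{1}
$$
Here $c_4=1.371\ldots$, the $\sigma^2$ are variances and the $L$ are correlation lengths. We have $\chi=0$ if $2\le m\le p^{1/6-\delta}$, and $\chi=1$ if $p^{1/4+\delta}\le m\le p^{C}$. Intermediate ensemble sizes are not covered. Formula (1) is a special case of a theorem for Hybrid 4D-Var under spectral assumptions.

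Section 2 formulates the problem. Section 3 develops the general theory. Section 4 verifies its assumptions for the test problem. Section 5 compares the count with the condition number and treats homogeneous problems, and Section 6 summarises the results.

## 2 Problem Formulation

### 2.1 Hybrid 4D-Var with the Control Variable Transformation

Let $\hat H\in\mathbb R^{p\times n}$ be the generalised observation operator, which includes the tangent linear model. Let $\hat R$ be the observation error covariance and put $W=\hat R^{-1/2}\hat H$. Write $P_f=X_fX_f^T$ and $U_h=[\sqrt{1-\beta}\,B_0^{1/2}\ \ \sqrt\beta\,X_f]$. After the control variable transformation (CVT), the cost function and its Hessian are
$$
J(v)=\tfrac12\|v\|^2+\tfrac12\|d-WU_hv\|^2,\qquad S=I_{n+m}+U_h^TW^TWU_h ,
$$
where $d$ is the normalised innovation. The ensemble members are independent Gaussian vectors with a common mean and covariance $B_1$.

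**Notation 1.** We set $r=m-1$ and
$$
G_0=WB_0W^T,\quad G_1=WB_1W^T,\quad G=WBW^T,\quad \bar G=(1-\beta)G_0+\beta G_1 .
$$
Eigenvalues $\lambda_j(\cdot)$ are in decreasing order, and $g_j=\lambda_j(G)$.

The spectrum of $S$ consists of $1$ and the numbers $1+g_j$, so $\kappa(S)=1+g_1$. In distribution,
$$
G=(1-\beta)G_0+\sum_{i=1}^r\zeta_i\zeta_i^T,\qquad \zeta_i\sim\mathcal N(0,\beta G_1/r)\ \text{ independent}. \tag{2}
$$

### 2.2 Iteration Counts and Power-Law Spectra

We consider sequences of problems indexed by a parameter $\rho\to\infty$, with a fixed exponent $\alpha>1$. Positive constants $c,C$ do not depend on $\rho$ and may change from line to line. "With high probability" means with probability tending to one. CG is run in exact arithmetic.

**Definition 1.** The *worst-case count* $N_\varepsilon$ is the least $k$ such that $k$ CG steps reduce the $S$-norm of the error by the factor $\varepsilon$ for every right-hand side. We associate with it $\tau=\operatorname{arccosh}(1/\varepsilon)$ and assume $c\le\tau\le\rho^{o(1)}$.

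**Definition 2.** Suppose that, given the ensemble, $d$ is centred Gaussian with covariance between $I$ and $C(I+G)$. The *halting time* $T_\omega$ is the least $k$ such that CG, started at zero, gives $J(v_k)-\min J\le\omega$. We assume $\omega=\rho^{-b+o(1)}$ for a fixed $b\ge0$, and put $\tau_b=\frac12(b+1/\alpha)\log\rho$.

Correctly specified innovations have covariance $I+G$. Both definitions allow fixed tolerances.

**Definition 3.** A nonincreasing list $(g_j)$ of nonnegative numbers *follows the power law* $(\rho,\alpha)$ if, for some $\delta>0$,
$$
g_j=\rho j^{-\alpha}\big(1+O(\rho^{-\delta})\big)\quad\text{for }\ \rho^{1/(\alpha+2)-\delta}\le j\le\rho^{1/\alpha+\delta}.
$$
It is *$k$-separated* if for every $\delta>0$ there is $C$ such that $g_j-g_{j+k}\ge\rho^{-C}$ whenever $\rho^\delta\le g_j\le\rho^{1-\delta}$. A matrix has one of these properties if its eigenvalues, with multiplicities, have it.

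**Notation 2.** Put $\gamma=2/\alpha$ and
$$
s_0=\Big(2\gamma\int_0^{\pi/2}\sin^{1+\gamma}\theta\,d\theta\Big)^{1/(1+\gamma)},\qquad
c_\alpha=\frac{\alpha+2}{4}\,s_0,\qquad
M(\rho,\tau)=c_\alpha(\rho\tau^2)^{1/(\alpha+2)} .
$$

## 3 Theory of the Iteration Count of Hybrid 4D-Var

We first recall some established results. We then find the count for a deterministic spectrum, and finally show that Gaussian ensembles produce spectra of the required kind.

### 3.1 Eigenvalues and Residual Polynomials

The $k$th CG error is $\varphi(S)$ times the initial error, where $\varphi$ minimises the $S$-norm among polynomials of degree at most $k$ with $\varphi(0)=1$. If $d_j$ are the components of $d$ in an eigenbasis of $G$, then
$$
2\big(J(v_k)-\min J\big)=\min_\varphi\sum_j w_j\,\varphi(1+g_j)^2,\qquad w_j=\frac{g_jd_j^2}{1+g_j}. \tag{3}
$$

Lower bounds come from interpolation, as in Greenbaum [11]. Let $x_1,\dots,x_N$ be distinct eigenvalues of $S$ and put $\ell_i=\prod_{l\ne i}x_l/|x_l-x_i|$. If $\deg\varphi<N$ and $\varphi(0)=1$, Lagrange's formula gives
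$$
1\le\sum_i\ell_i|\varphi(x_i)| . \tag{4}
$$
Take an initial error whose squared $S$-norm is shared among the corresponding eigenvectors in proportion to the $\ell_i$. By (4) and the Cauchy–Schwarz inequality,
$$
\sum_i\ell_i<1/\varepsilon\quad\Longrightarrow\quad N_\varepsilon\ge N. \tag{5}
$$

We use three further facts.

* **Rank-one updates** [12]. For symmetric $A$, the eigenvalues of $A+\zeta\zeta^T$ interlace those of $A$. The new eigenvalues solve the secular equation $1+\sum_\lambda\|\Pi_\lambda\zeta\|^2/(\lambda-x)=0$, where $\Pi_\lambda$ are the eigenprojections of $A$.
* **Spectral averaging** [13]. For $u\neq0$ and an interval $\mathcal I$, we have $\int_{\mathbb R}u^T\mathbf 1_{\mathcal I}(A+tuu^T)u\,dt=|\mathcal I|$.
* **Covariance estimation** [14]. The average $\hat\Sigma$ of the outer products of $r$ independent $\mathcal N(0,\Sigma)$ vectors satisfies $\mathbb E\|\hat\Sigma-\Sigma\|\le C\big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/r}+\operatorname{tr}\Sigma/r\big)$.

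### 3.2 The Iteration Count for a Power-Law Spectrum

For a bounded integrable density $f\ge0$ on $[0,\infty)$, write
$$U_f(x)=\int_0^\infty\log|1-x^2/t^2|\,f(t)\,dt .$$
The following lemma compares this potential with a finite product.

**Lemma 1.** *Let $0\le\mu\le1/4$ and $h\geq 1$. Let $Z\subset[c,\infty)$ be a finite set whose counting function $n_Z(t)=\#\{z\in Z:z\le t\}$ satisfies*
$$\Big|n_Z(t)-h\int_0^{t/h}f\Big|\le C(1+\mu t)\qquad(t>0).$$
*For $y>0$ put $\Delta=1+\mu y$. Then $O(\Delta)$ points of $Z$ lie within distance $\Delta$ of $y$, and*
$$
\sum_{z\in Z,\ |z-y|>\Delta}\log|1-y^2/z^2|=hU_f(y/h)+O\big(\Delta\log(2+y)\big). \tag{6}
$$
*If $f$ is continuous at $0$, and $\mu\to0$, $\tau\to\infty$, $\tau/h\to0$, then*
$$
\sum_{z\in Z}\log(1+\tau^2/z^2)=(\pi f(0)+o(1))\,\tau . \tag{7}
$$

*Proof.* The first claim follows from the hypothesis and the boundedness of $f$. We also have $n_Z(t)\le Ct$. For $y<4$, both the sum in (6) and $hU_f(y/h)$ are therefore $O(1)$.

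Let $y\ge4$, so that $\Delta\le y/2$. Put $D(t)=n_Z(t)-h\int_0^{t/h}f$ and $\psi(t)=\log|1-y^2/t^2|$. Then
$$|D(t)|\le C\min(t,1+\mu t),\qquad \psi'(t)=\frac{2y^2}{t(t^2-y^2)} .$$
The error in (6) equals
$$\int_{|t-y|>\Delta}\psi\,dD-\int_{|t-y|\le\Delta}\psi(t)f(t/h)\,dt .$$
Integrate the first term by parts. Its boundary terms and the second integral are $O(\Delta\log y)$. Splitting $\int_{|t-y|>\Delta}|D\psi'|\,dt$ at $y/2$ and $2y$ gives the same bound.

For (7), the left side divided by $\tau$ equals
$$\int_0^\infty\frac{n_Z(\tau u)}{\tau u}\,\frac{2\,du}{1+u^2}.$$
This tends to $\pi f(0)$ by dominated convergence. ∎

**Theorem 1.** *Let $(g_j)$ list the eigenvalues of $G$, either with multiplicities or once each. Suppose that the list follows the power law $(\rho,\alpha)$ and is 1-separated.*

*(a) We have $N_\varepsilon/M(\rho,\tau)\to1$.*

*(b) If the list includes multiplicities and $\sum_j\min(1,g_j)\le\rho^{1/\alpha+o(1)}$, then $T_\omega/M(\rho,\tau_b)\to1$ in probability.*

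*Proof.* In part (b), write $\tau=\tau_b$. By passing to subsequences, we may assume that $\tau$ either converges or tends to infinity. Put
$$h=(\rho\tau^2)^{1/(\alpha+2)},\qquad y_j=\tau\sqrt{g_j}.$$
For every sufficiently small $\delta>0$, with $\mu=h^{-\delta}$, the power law gives
$$
y_j=h(j/h)^{-1/\gamma}(1+O(\mu))\quad\text{whenever}\quad h^{-2\delta}\le h(j/h)^{-1/\gamma}\le h^{1+2\delta}. \tag{8}
$$
An even polynomial $P$ of degree $2k$ defines a residual polynomial of degree $k$ by
$$\varphi(1+y^2/\tau^2)=P(y)/P(i\tau).$$

*Step 1: the limiting density.* The points $y_j/h$ have limiting density $\nu(t)=\gamma t^{-1-\gamma}$. Following the idea of Buyarov and Rakhmanov [15], used for CG in [8], we work with mixtures of arcsine densities
$$a_s(t)=\frac{s}{\pi\sqrt{s^2-t^2}}\,\mathbf 1_{t<s}.$$
The density $a_s$ has mass $s/2$. Its potential is $0$ on $[0,s]$ and $s\operatorname{arccosh}(x/s)$ for $x>s$.

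Let $dF(s)=(1+\gamma)s_0^{1+\gamma}s^{-2-\gamma}ds$, a probability measure on $(s_0,\infty)$, and put $f=\int a_s\,dF(s)$. Write $I_e=\int_0^{\pi/2}\sin^e\theta\,d\theta$. For $t\ge s_0$, the substitution $s=t/\sin\theta$ gives
$$f(t)=\pi^{-1}(1+\gamma)I_\gamma\,s_0^{1+\gamma}t^{-1-\gamma}=\nu(t),$$
because $(1+\gamma)I_\gamma I_{1+\gamma}=\pi/2$. On $[0,s_0]$ the function $f$ is continuous and increasing. Hence $f$ is bounded, and
$$
f\le\nu,\qquad \pi f(0)=1,\qquad \int_0^\infty f=c_\alpha,\qquad U_f=0\ \text{ on }[0,s_0].
$$

*Step 2: upper bounds.* Define $z_i$ by $h\int_0^{z_i/h}f=i-\frac12$ for those $i\ge1$ with $i-\frac12<c_\alpha h$. Put $P_0(y)=\prod_i(1-y^2/z_i^2)$. We have $z_i\ge ci$, and $z_i\to(i-\frac12)\pi$ for fixed $i$. Thus $P_0\to\cos$ locally uniformly in $\mathbb C$. Lemma 1, with $\mu=0$, gives
$$|P_0(y)|\le C(1+y)^{C_0}\qquad\text{on }[0,s_0h].$$

By (8), the numbers of $y_j$ and of $z_i$ exceeding $t$ differ by $o(h)$, uniformly for $t\ge s_0h$. So all but $o(h)$ of the $y_j>s_0h$ can be matched with distinct zeros $z_i\ge y_j$. Move each matched zero down to its $y_j$, and add a factor $1-y^2/y_j^2$ for each unmatched point. The resulting polynomial $P_1$ vanishes at every $y_j>s_0h$. It satisfies $|P_1|\le|P_0|$ on $[0,s_0h]$ and $P_1(i\tau)\ge P_0(i\tau)$.

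Fix an integer $K\ge C_0+1$ and a small $\eta>0$. Choose an odd integer $k_0\sim\eta s_0h$, and define the even polynomials
$$
Q(y)=\frac{\sin\big(k_0\arcsin(y/(s_0h))\big)}{k_0y/(s_0h)},\qquad P=P_1Q^K .
$$
On $[0,s_0h]$ we have $|Q(y)|\le\min(1,2/(\eta y))$. Therefore, at $y=0$ and at every $y_j$,
$$|P(y)|\le\min\big(1+o(1),\ C/(1+y)\big).$$
If $\tau$ converges, then
$$P(i\tau)\ge(1-o(1))\cosh\tau\,\Big(\frac{\sinh\eta\tau}{\eta\tau}\Big)^K .$$
If $\tau\to\infty$, then (7) gives $\log P(i\tau)\ge(1+K\eta-o(1))\tau$.

In both cases $|\varphi|\le1/\cosh\tau$ on the spectrum of $S$ for large $\rho$. The degree of $\varphi$ is $(c_\alpha+K\eta s_0/2+o(1))h$. Letting $\eta\to0$ gives the upper bound in (a).

For (b), we have $\mathbb Ew_j\le Cg_j$ and $g_jP(y_j)^2\le C\min(1,g_j)$. With this $\varphi$, the sum in (3) has expectation at most
$$\rho^{1/\alpha+o(1)}e^{-2(1+K\eta)\tau}=o(\omega).$$
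Markov's inequality gives the upper bound in (b).

*Step 3: interpolation nodes.* Fix a small $\eta>0$ and a large $\Lambda$, and then a small $\delta$ as in (8). Put
$$
f_-=(1-\eta)\int_{s_0}^\Lambda a_s\,dF(s)+\eta'\int_0^{s_0}a_s\,s^{\delta/2-1}ds .
$$
At $t<s_0$ the last integral equals $\pi^{-1}\int_0^{\sqrt{s_0^2-t^2}}(t^2+u^2)^{\delta/4-1/2}du$. It is therefore bounded, and continuous at $0$. For small enough $\eta'>0$,
$$f_-\le\nu,\qquad a:=\pi f_-(0)\le1-\eta/2 .$$
The mass of $f_-$ is at least $(1-\eta)\int_{s_0}^\Lambda (s/2)\,dF(s)$, which tends to $c_\alpha$ as $\eta\to0$ and $\Lambda\to\infty$. Since every arcsine potential is nonnegative, the second term of $f_-$ gives
$$
U_{f_-}(x)\ge cx^{1+\delta/2}\qquad(0\le x\le2\Lambda). \tag{9}
$$

We use three kinds of target point:

* the *regular* targets $z_i\le\Lambda h$, $i\ge1$, now defined by $h\int_0^{z_i/h}f_-=i$;
* the target $z_0=h^{-\delta}$;
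* the *extra* targets $\xi_k=(kn_0+\frac12)\pi/a$, $1\le k\le K$, where the integers $K,n_0$ are chosen below.

The regular targets are at least $c$ apart, and $z_i\to i\pi/a$ for fixed $i$.

To each target $z$ assign the index $j(z)=\lceil h(z/h)^{-\gamma}\rceil$ and the node $y_{j(z)}=z(1+O(\mu))$. The regular targets receive distinct indices because $f_-\le\nu$. The remaining nodes stay a fixed distance from all others. Let $\mathcal T$ be the set of nodes and $t_0$ the node of $z_0$. In the variable $y$, the weights in (4) are
$$\ell(t)=\prod_{s\in\mathcal T\setminus\{t\}}\frac{\tau^2+s^2}{|s^2-t^2|}.$$

The regular nodes satisfy the hypothesis of Lemma 1 with density $f_-$. Let $t$ be one of them, and consider the $O(1+\mu t)$ other regular nodes $s$ within distance $1+\mu t$ of it.

* If $\mu t$ is below a small constant, then $|s-t|\ge c$, so $|1-t^2/s^2|\ge c/(1+t)$.
* Otherwise $ch^\delta\le s,t\le3\Lambda h$, and separation gives $|1-t^2/s^2|\ge h^{-C}$.

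In particular the nodes are distinct. Combining these bounds with (6) and (9), for large $h$ we obtain
$$
\sum_{s\ne t\text{ regular}}\log|1-t^2/s^2|\ \ge\ c\,t\,h^{-\delta/2}-Ct\,h^{-\delta}\log h-C_1\log(2+t)\ \ge\ -C_1\log(2+t).
$$
The constant $C_1$ does not depend on $K$ or $n_0$.

Each extra node $s$ contributes $|1-t^2/s^2|^{-1}\le C(1+t)^{-2}$, and $t_0$ contributes a factor of at most $C\tau^2$. Hence
$$
\ell(t)\le C\tau^2(1+t)^{C_1-2K}\prod_{s\in\mathcal T\setminus\{t_0\}}(1+\tau^2/s^2). \tag{10}
$$
This also holds when $t$ is $t_0$ or an extra node, since the corresponding products of $|1-t^2/s^2|$ over $s\ne t,t_0$ have positive limits. We take $2K\ge C_1+2$.

*Step 4: the lower bound in (a).* If $\tau\to\infty$, then (7) and (10) give
$$\sum_t\ell(t)\le e^{(a+o(1))\tau}<\cosh\tau .$$

Suppose instead that $\tau$ converges, and denote its limit by $\tau$ as well. By (10) and dominated convergence, $\sum_t\ell(t)$ tends to the corresponding sum for the lattice $\{i\pi/a:i\ge0\}$ together with the $\xi_k$.

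For the lattice alone, the product formula for the sine gives the weight
$$\frac{2\tau\sinh(a\tau)}{a(\tau^2+t^2)}$$
at $t>0$, and half of this at $t=0$. These weights sum to $\cosh(a\tau)$.

The extra nodes multiply the weight at $t$ by $\prod_k(\tau^2+\xi_k^2)/|\xi_k^2-t^2|$. As $n_0\to\infty$, this factor tends to $1$ for fixed $t$. It is at most $C(1+\sum_kn_0/|t-\xi_k|)$, with $C$ independent of $n_0$. So it is bounded for $t\le\xi_1/2$, and the lattice points beyond $\xi_1/2$ contribute $O(n_0^{-1}\log n_0)$. The weight of $\xi_k$ itself is a bounded multiple of $\tau\sinh(a\tau)/\xi_k=O(1/n_0)$.

The limiting sum thus tends to $\cosh(a\tau)<\cosh\tau$ as $n_0\to\infty$. Fix a large $n_0$. In both cases (5) now gives
$$N_\varepsilon\ge|\mathcal T|=h\int f_-+O(1).$$
Letting $\eta\to0$ and $\Lambda\to\infty$ proves (a).

*Step 5: the lower bound in (b).* To each target $z\le h^{\delta/2}$ attach the block of indices $j$ with $|j/j(z)-1|\le\mu$. Every index in the block has $y_j=z(1+O(\mu))$. So (10) holds uniformly, whichever index supplies the node.

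Each block has at least $\rho^{1/\alpha-O(\delta)}$ elements, and $g_j\ge\rho^{-O(\delta)}$ on it. The implied constants depend only on $\alpha$. The covariance of $d$ is at least $I$, so Anderson's inequality and the chi-square tail bound show that, with high probability, every block has
$$\sum_{j\in\text{block}} w_j\ge\rho^{1/\alpha-O(\delta)}.$$
With high probability we also have $w_j\ge\rho^{-3}$ at each of the $O(h)$ remaining nodes.

Let $\varphi$ be the CG polynomial at a step $k<|\mathcal T|$, and let $\mathcal E$ be the value of (3). In each block, choose the node at which $|\varphi|$ is smallest. At these nodes $\varphi^2\le\mathcal E\rho^{-1/\alpha+O(\delta)}$. At the others $\varphi^2\le\mathcal E\rho^3$ and $t\ge h^{\delta/2}/2$.

If $K$ is large enough, (4), (7) and (10) give
$$1\le e^{(a+o(1))\tau}\,\mathcal E^{1/2}\rho^{-1/(2\alpha)+O(\delta)} .$$
Since $e^{2\tau}=\rho^{1/\alpha+o(1)}/\omega$ and $a\le1-\eta/2$, it follows that $\mathcal E/\omega\ge e^{\eta\tau}\rho^{-O(\delta)}$. This tends to infinity when $\delta$ is small relative to $\eta$. Hence $T_\omega\ge|\mathcal T|$ with high probability, which proves (b). ∎

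For any prescribed accuracy, the proof uses separation for only one value of $\delta$. The theorem therefore applies, with convergence in probability, to random matrices that satisfy each hypothesis with high probability.

### 3.3 The Iteration Count of Preconditioned Hybrid 4D-Var with CVT

The main difficulty in applying Theorem 1 is to show that the ensemble does not create tight clusters of eigenvalues. We do this by adapting the proof of Minami's estimate given by Combes, Germinet and Klein [16].

**Theorem 2.** *Fix $\beta\in(0,1)$ and $\delta>0$. Assume that $p,m\le\rho^C$, that $G_0\preceq CG_1$, and that*
$$\sum_{j\ge k}\lambda_j(\bar G)\le C\rho\,k^{1-\alpha}\qquad(k\ge1). \tag{11}$$
*Assume also one of the following.*

*(i) Small ensemble: $2\le m\le\rho^{1/(\alpha+2)-\delta}$, and $(1-\beta)G_0$ follows the power law $(\rho,\alpha)$ and is 2-separated.*

*(ii) Large ensemble: $m\ge\rho^{1/\alpha+\delta}$, and $\bar G$ follows the power law $(\rho,\alpha)$.*

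*Then $N_\varepsilon/M(\rho,\tau)\to1$ and $T_\omega/M(\rho,\tau_b)\to1$ in probability.*

*Proof.* Write (2) as $G=A+E$, with $A=(1-\beta)G_0$. By (11), $\operatorname{tr}G\le\rho^2$ with high probability. We check the hypotheses of Theorem 1.

*Step 1: the tail sum.* By (11), $\operatorname{tr}\bar G(I+\bar G)^{-1}\le C\rho^{1/\alpha}$. This trace is a concave function of the matrix, and $\mathbb EG=\bar G$. The inequalities of Jensen and Markov give $\sum_j\min(1,g_j)\le\rho^{1/\alpha}\log\rho$ with high probability.

*Step 2: the power law.* In case (i), it follows from $\lambda_j(A)\le g_j\le\lambda_{j-r}(A)$.

In case (ii), apply the covariance estimate to
$$\Sigma=(I+\bar G)^{-1/2}\beta G_1(I+\bar G)^{-1/2},$$
which has $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le C\rho^{1/\alpha}$. With high probability,
$$(1-\rho^{-\delta/3})(I+\bar G)\preceq I+G\preceq(1+\rho^{-\delta/3})(I+\bar G).$$
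Hence $g_j=\lambda_j(\bar G)(1+O(\rho^{-\delta/6}))$ whenever $\lambda_j(\bar G)\ge\rho^{-\delta/6}$.

It remains to prove separation in a fixed window $\mathcal W=[\rho^{\delta'},\rho^{1-\delta'}]$.

*Step 3: separation for $r\le2$.* This occurs only in case (i). Add the vectors $\zeta_i$ one at a time. Let $A'$ be the current matrix, assumed 2-separated, and let $\zeta$ be the next vector.

With high probability $A'\preceq\rho^CG_1$. So the component of $\zeta$ along any unit eigenvector of $A'$ with eigenvalue at least $1$ has variance at least $\rho^{-C}$. For a suitable $u=\rho^{-C}$, the following then hold with high probability:

* in a fixed eigenbasis of $A'$, the squares of these components are at least $u$;
* $\|\zeta\|^2\le1/u$;
* no interval of length $3u$ meeting $\mathcal W$ contains three eigenvalues of $A'$.

By continuity, we may suppose that $A'$ has simple eigenvalues and that no component of $\zeta$ vanishes.

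Let $x<x'$ be consecutive eigenvalues of $A'+\zeta\zeta^T$, one of them in $\mathcal W$, with $x'-x\le u$. One pole of the secular equation lies between them, and at most one more lies in $[x-u,x'+u]$. Thus one of $x,x'$ has all the poles of this interval on the same side. The secular equation at that point gives
$$u/(x'-x)\le1+u^{-2}.$$
So $x'-x\ge u^3/2$, and the updated matrix is 1-separated.

*Step 4: eigenvectors interact with the ensemble when $r\ge3$.* Put $G^{(i)}=G-\zeta_i\zeta_i^T$ and $E^{(i)}=E-\zeta_i\zeta_i^T$. We claim that there is an event $\Omega$ of high probability on which
$$v^TEv\ge\rho^{-C} \tag{12}$$
for every unit eigenvector $v$ of $G$ with eigenvalue $x\in\mathcal W$, and likewise for every pair $(G^{(i)},E^{(i)})$.

In case (i), let $V_x$ be the spectral subspace of $A$ for $[x-u,x+u]$. Choose $u=\rho^{-C}$ so that $\dim V_x\le2$. There are at most $2p$ nonzero subspaces of this form. Let $E'$ range over the sums of $\zeta_i\zeta_i^T$ over two of the first three vectors.

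In case (ii), let $V_x$ be the spectral subspace of $A$ for $[1,\infty)$, and put $u=1$. Its dimension is $O(\rho^{1/\alpha})=o(r)$. Let $E'$ range over the sums over the two halves of the vectors.

In both cases, each of $E$ and the $E^{(i)}$ dominates some $E'$. Since $G_1\succeq cA$, the covariance of $\zeta_i$ on $V_x$ is at least $c/r$. Standard bounds for the smallest singular value of a Gaussian matrix, and a union bound, give
$$\|E'^{1/2}v_1\|\ge\rho^{-C}\|v_1\|\qquad\text{for all }x\in\mathcal W,\ v_1\in V_x\text{ and all }E',$$
with high probability.

Now write $v=v_1+v_2$ with $v_1\in V_x$ and $v_2\perp V_x$. From $(A-x)v=-Ev$ and $\|E\|\le\rho^2$ we get
$$
\|v_2\|\le u^{-1}\rho\,\|E^{1/2}v\|,\qquad \rho^{-C}\|v_1\|\le\|E^{1/2}v\|+\rho\|v_2\| .
$$
As $\|v\|=1$, this proves (12). The same argument applies to each $G^{(i)}$.

*Step 5: separation for $r\ge3$.* For an interval $\mathcal I\subset\mathcal W$, put
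$$X_i=\zeta_i^T\mathbf 1_{\mathcal I}(G)\zeta_i,\qquad X_{ik}=\zeta_k^T\mathbf 1_{\mathcal I}(G^{(i)})\zeta_k\quad(k\ne i).$$
We can write $\zeta_i=\sqrt t\,u_i$, where $t$ is chi-square with $p$ degrees of freedom and independent of the vector $u_i$. The density of $t$, multiplied by $t$, is at most $p$. Spectral averaging therefore bounds the expectation of $X_i$, given the other vectors, by $p|\mathcal I|$. Likewise $\mathbb EX_{ik}\le p|\mathcal I|$. Since $X_{ik}$ does not involve $\zeta_i$,
$$\mathbb E[X_iX_{ik}]\le p^2|\mathcal I|^2 .$$

Suppose that $\Omega$ holds and $G$ has two eigenvalues in $\mathcal I$. By interlacing, every $G^{(i)}$ has at least one. Then (12) gives $\sum_iX_i\ge\rho^{-C}$, and $\sum_{k\ne i}X_{ik}\ge\rho^{-C}$ for each $i$. By Markov's inequality, this event has probability at most $\rho^{2C}r^2p^2|\mathcal I|^2$.

Cover $\mathcal W$ by $O(\rho/s)$ intervals of length $2s$, so that any two points at distance at most $s$ share an interval. The total probability is at most $\rho^{C'}s$. Taking $s=\rho^{-C'-1}$ completes the proof. ∎

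## 4 The Test Problem

### 4.1 Error Covariances and the Observation Network

As in [1], we consider three-dimensional assimilation on a grid on the unit circle. The state is observed directly at grid points $\theta_1,\dots,\theta_p$, and $\hat R=\sigma_R^2I$ with $\sigma_R$ fixed.

Let $\alpha\ge4$ be an even integer. We call a covariance function *of order $\alpha$ with amplitude $\mathcal A>0$* if
$$
k(\theta)=\sum_{l\in\mathbb Z}\hat k_le^{il\theta},\qquad \hat k_l=\hat k_{-l}>0,\qquad \hat k_l=\mathcal A|l|^{-\alpha}\big(1+O(l^{-2})\big).
$$
The matrices $B_0,B_1$ are the grid values of fixed functions $k_0,k_1$ of order $\alpha$, with amplitudes $\mathcal A_0,\mathcal A_1$.

The SOAR function is $k(\theta)=\sigma^2(1+u)e^{-u}$, with $u=2\sin(\theta/2)/L$ for $0\le\theta\le2\pi$. It is a scale mixture of the functions $e^{-t(1-\cos\theta)}$, so its Fourier coefficients are positive. Since $k'(0+)=0$ and $k'''(0+)=2\sigma^2/L^3$, integration by parts gives
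$$\alpha=4,\qquad\mathcal A=\frac{2\sigma^2}{\pi L^3}. \tag{13}$$

We assume that, for a fixed smooth positive probability density $q$,
$$
D_p:=\sup_{\text{arcs }\mathcal I}\Big|\frac{\#\{i:\theta_i\in\mathcal I\}}p-\int_{\mathcal I}q\Big|\le p^{-1/2}\log p . \tag{14}
$$
Equally spaced points satisfy (14). By Hoeffding's inequality, so do independent samples from $q$ and random subsets of a uniform grid, with high probability. This includes the operators $H^{(2)}$ and $H^{(4)}$ of [1]. Strongly non-uniform networks are allowed, but networks that leave a fixed arc unobserved are not.

### 4.2 The Iteration Count

**Lemma 2.** *Let $k$ have order $\alpha$ and amplitude $\mathcal A$, and put $\bar q=\frac1{2\pi}\int_0^{2\pi}q^{1/\alpha}d\theta$. For $j\in\{2l,2l+1\}$ and $C\le l\le c/D_p$, the matrix $[k(\theta_i-\theta_{i'})]$ satisfies*
$$
\lambda_j=2\pi\mathcal A\,p\,\bar q^{\,\alpha}\,l^{-\alpha}\big(1+O(l^{-2}+lD_p)\big). \tag{15}
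$$
*Moreover, $\sum_{j\ge j_0}\lambda_j\le Cp\,j_0^{1-\alpha}$ for all $j_0\ge1$.*

*Proof.* Put $s=\alpha/2$. The nonzero eigenvalues are those of the form $\sum_iu(\theta_i)^2$ relative to
$$
\|u\|_k^2=\sum_l\frac{|\hat u_l|^2}{\hat k_l}=\frac1{2\pi\mathcal A}\int(u^{(s)})^2d\theta+O(\|u\|_{H^{s-1}}^2).
$$

First replace the sum by $p\int qu^2d\theta$. Introduce a new angle $\phi$ by $\phi'=q^{1/\alpha}/\bar q$, and set $u=(\phi')^{(1-\alpha)/2}v(\phi)$. Then
$$
\int qu^2d\theta=\bar q^{\,\alpha}\int v^2d\phi,\qquad
\int(u^{(s)})^2d\theta=\int(v^{(s)})^2d\phi+O(\|v\|_{H^{s-1}}^2).
$$
In the second identity, the cross terms containing $v^{(s)}$ have been integrated by parts. The resulting upper and lower comparison forms are diagonal in the Fourier basis. The min–max principle gives (15), without the term $lD_p$, for this continuous problem.

Next, Koksma's inequality, interpolation and Young's inequality give, for every $l\ge1$,
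$$
\Big|\frac1p\sum_iu(\theta_i)^2-\int qu^2\Big|\le2D_p\|u\|_{L^2}\|u'\|_{L^2}
\le ClD_p\Big(\int qu^2+l^{-\alpha}\|u\|_k^2\Big). \tag{16}
$$
A second application of the min–max principle proves (15).

Finally, the Fourier modes $|l|\le l_0$ contribute a matrix of rank at most $2l_0+1$. The remainder is positive semidefinite with trace $O(pl_0^{1-\alpha})$. Together with the total trace $pk(0)$, this gives the tail bound. ∎

**Theorem 3.** *In the setting of Section 4.1, fix $\beta\in(0,1)$ and $\delta>0$, and let $p\to\infty$. Suppose either that $2\le m\le p^{1/(\alpha+2)-\delta}$, and put $\chi=0$, or that $p^{1/\alpha+\delta}\le m\le p^C$, and put $\chi=1$. Define*
$$
\rho=\frac{2\pi p}{\sigma_R^2}\,\big((1-\beta)\mathcal A_0+\chi\beta\mathcal A_1\big)\Big(\frac1\pi\int_0^{2\pi}q^{1/\alpha}d\theta\Big)^{\alpha}.
$$
*Then $N_\varepsilon/M(\rho,\tau)\to1$ and $T_\omega/M(\rho,\tau_b)\to1$ in probability.*

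*Proof.* Comparing Fourier coefficients gives $G_0\preceq CG_1$. Apply Lemma 2 to $(1-\beta)k_0$ and to $(1-\beta)k_0+\beta k_1$. Since $l=j/2+O(1)$ and $\alpha\ge4$, this gives (11) and the power law required in each case.

For $\chi=0$ we also need 2-separation. An eigenvalue in $[\rho^{\delta'},\rho^{1-\delta'}]$ has $l\to\infty$ and $l\le Cp^{(1-\delta')/4}$. By (14), $l^2D_p\to0$. The relative error in (15) is then $o(1/l)$, so $\lambda_j-\lambda_{j+2}\ge c\lambda_j/l$. Theorem 2 now applies. ∎

Substituting (13) gives formula (1). For a fixed threshold $\omega$, the halting time obeys (1) with $\operatorname{arccosh}(1/\varepsilon)$ replaced by $\frac18\log p$.

## 5 Case Studies

### 5.1 Comparison with the Condition Number

**Corollary 1.** *In Theorem 3, take SOAR covariances and a fixed $\varepsilon$, and suppose that $m\to\infty$. Then $\kappa(S)/p$ and $N_\varepsilon/p^{1/6}$ converge in probability to positive constants $\kappa_*$ and $N_*$, with the following properties.*

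1. *Among all densities $q$ allowed in Section 4.1, the uniform density is the unique minimiser of $\kappa_*$ and the unique maximiser of $N_*$.*
2. *For uniform $q$, increasing $L_0$ strictly increases $\kappa_*$ and strictly decreases $N_*$. When $\chi=1$, the same holds for $L_{ens}$.*
3. *For uniform $q$, $\chi=1$, $\sigma_{B_0}=\sigma_{P_f}$ and $L_0\ne L_{ens}$, the constants $\kappa_*$ and $N_*$ are strictly monotone in $\beta$ in opposite directions.*

*Proof.* The constant $N_*$ is given by (1). Since
$$\mathbb E\|G-\bar G\|_F^2\le2(\operatorname{tr}G_1)^2/r=o(p^2),$$
we may replace $G$ by $\bar G$ in $\kappa(S)/p$. By (16) with $l=1$, the limit $\sigma_R^2\kappa_*$ is the largest eigenvalue of the integral operator on $L^2(q\,d\theta)$ with kernel $k=(1-\beta)k_0+\beta k_1$.

For uniform $q$ this eigenvalue is the mean of $k$, because $k$ is positive. For general $q$, the constant test function gives the lower bound
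$$\sum_l\hat k_l\Big|\int e^{il\theta}q\,d\theta\Big|^2 ,$$
which exceeds the mean of $k$ unless $q$ is uniform. By Jensen's inequality, the uniform density uniquely maximises $\int q^{1/4}$. This proves item 1.

The mean of the SOAR function strictly increases with $L$, whereas its amplitude (13) strictly decreases. Items 2 and 3 follow. ∎

The two measures disagree because they depend on different scales. The condition number is set by the variance of the largest scales. The iteration count is set by wavenumbers of order $p^{1/6}$. Shortening the correlation length moves variance from the former to the latter.

### 5.2 Homogeneous Problems

When the covariance and the network share a symmetry, $G_0$ has multiple eigenvalues, and CG treats each of them as one. An ensemble splits them. Farrell [17] showed that an update of rank $r$ multiplies the number of distinct eigenvalues of a diagonalisable matrix by at most $r+1$. That bound controls exact termination. The next result gives the effect at a finite tolerance.

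**Theorem 4.** *Fix $m\ge2$ and $\beta\in(0,1)$. Assume that $G_0\preceq CG_1$ and $p+\operatorname{tr}G_1\le\rho^C$. Suppose that the distinct eigenvalues of $G_0$ follow the power law $(\rho,\alpha)$ and are 1-separated. Suppose also that, for some $\delta>0$ and a fixed $m_*$, their multiplicities $e_l$ satisfy $\min(e_l,m)=m_*$ for $C\le l\le\rho^{1/\alpha+\delta}$. Then, in probability,*
$$
\frac{N_\varepsilon\ \text{at weight }\beta}{N_\varepsilon\ \text{at weight }0}\longrightarrow\big(m_*^{\alpha}(1-\beta)\big)^{1/(\alpha+2)} .
$$

*Proof.* Add the $r$ vectors in (2) one at a time. Almost surely, each has a nonzero projection on every eigenspace of the current matrix with positive eigenvalue. Each update therefore lowers these multiplicities by one, and all new positive eigenvalues are simple.

By interlacing, the number of distinct eigenvalues of $G$ above $x>0$ is $\sum\min(e_l,m)+O(r)$. The sum runs over the distinct eigenvalues of $(1-\beta)G_0$ above $x$. So the distinct eigenvalues of $G$ follow the power law $(m_*^\alpha(1-\beta)\rho,\alpha)$.

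Separation is preserved at each update. Indeed, choose $u=\rho^{-C}$ as in Step 3 of Theorem 2, now with the distinct eigenvalues near the window at least $3u$ apart. A secular root $x$ within $u$ of a pole $\lambda$ satisfies $u/|x-\lambda|\le1+u^{-2}$. Also, any two roots have a pole between them.

Theorem 1(a), applied to $G$ and to $G_0$, gives the result. ∎

For SOAR with equally spaced observations, $G_0$ is circulant and symmetric. By (15), its eigenvalues in the relevant range are exactly double, so $m_*=2$ and the ratio is
$$2^{2/3}(1-\beta)^{1/6}.$$
For every fixed $m\ge2$, the hybrid problem is therefore asymptotically slower than the static one when $0<\beta<15/16$, and faster when $15/16<\beta<1$.

On the sphere, take $B_0=B_1=(I-L^2\nabla^2)^{-2}$. Observe every spherical harmonic coefficient with error variance $\sigma_R^2\to0$. Put $\rho=L^{-4}\sigma_R^{-2}$, and truncate at a degree between $\rho^{1/4+\delta}$ and $\rho^C$. The eigenvalues of $G_0$ are $\sigma_R^{-2}(1+L^2l(l+1))^{-2}$, with multiplicity $2l+1$. Thus $m_*=m$, and the ratio is
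$$m^{2/3}(1-\beta)^{1/6}.$$
Both examples rely on exact symmetry of the static problem.

## 6 Summary

We have determined the leading-order number of CG iterations for Hybrid 4D-Var with CVT, for Gaussian ensembles and under the spectral assumptions of Theorem 2. The result covers both the worst case and the halting time for Gaussian innovations. For the SOAR test problem, in the two ranges of ensemble size treated, the findings are as follows.

* At a fixed tolerance the worst-case count grows as $p^{1/6}$, whereas the bound based on the condition number grows as $p^{1/2}$.
* The observation network enters through $\int q^{1/4}$, and each covariance through $\sigma^2/L^3$.
* For a small ensemble, the leading term does not depend on the size, variance or correlation length of the ensemble. A large ensemble contributes its full small-scale variance.
* The condition number can move in the opposite direction to the count when the network, the correlation lengths or the hybrid weight change.

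These results are asymptotic, and we make no claim about their accuracy at the problem sizes used in [1]. They also assume exact arithmetic; loss of orthogonality can delay CG considerably. The unpreconditioned system, localised ensembles, and ensemble sizes between $p^{1/6}$ and $p^{1/4}$ are not treated.
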